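# Minimax off-policy learning in convex models via subgaussian priors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Off-policy learning; Minimax regret; Importance weighting; Subgaussian priors; Strong data processing

**Abstract.** We characterize the minimax regret of learning a policy from $n$ i.i.d. logged samples in *convex* problems. In these problems, the environments form a convex set, on which the law of a sample and the policy values are affine. We assume values in $[0,1]$, continuous over a compact policy class, and sample laws within a Kullback–Leibler ball of radius $C$. Importance weights may be heavy-tailed or may not exist. A prior over environments is called *$n$-subgaussian* if it obeys the Chernoff bounds of an empirical distribution of $n$ samples. We prove that the minimax expected regret and the largest value of perfect information under such priors bound each other. The bounds lose an additive $\epsilon$ and factors of order $\log(nC/\epsilon)$ in the regret and the sample size, independently of the size of the policy class. If likelihood ratios between environments are bounded, we also characterize exponential tail guarantees, with further factors depending on that bound. As consequences, we obtain a comparison theorem for behavioral policies that needs no overlap and, for finite problems with mean rewards in $[1/4,3/4]$, a formula in terms of corrected importance weights. The upper bounds are information-theoretic and do not provide an efficient algorithm.

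## 1. Introduction

Data logged under one policy are routinely used to judge other policies, in medicine, advertising and control. *Off-policy evaluation* estimates the value of a given policy. *Off-policy learning* selects, from a class, a policy whose value is close to the best one.

For evaluation, Metelli, Russo and Restelli [1] identified the minimax rate. If the importance weight has $\alpha$-th moment at most $\bar I$, with $\alpha\in(1,2]$, the error at confidence $1-\delta$ has order $\bar I^{1/\alpha}(\log(1/\delta)/n)^{1-1/\alpha}$. Two environments suffice for the lower bound, and a power-mean correction of the weights attains it. The correction is designed for use in learning, which [1] studies experimentally.

The usual theory of learning evaluates all policies at once and selects the best, possibly after a pessimistic penalty [2–7]. Its guarantees are sharp for some families of problems, but neither half of the evaluation argument carries over in general. Two environments cannot express the cost of searching a large class, and a learner need not evaluate accurately the policies it can tell are poor. We therefore ask which quantity determines the minimax regret of a *given* policy class, behavioral policy and reward model.

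We answer this question for convex models. Draw an environment at random, with fluctuations no larger than those of an empirical distribution of $n$ samples. Then compute how much a decision maker *without any data* would gain by being told the environment. Up to logarithms, the largest such gain is the minimax regret.

**Original contributions.** Under the convexity, compactness and boundedness conditions of Assumption 2.1, we obtain the following results.

- We define the *subgaussian modulus* $\Gamma(n)$. It involves only the law of a single sample and no learning algorithm (Section 3).
- We prove that $\Gamma$ bounds the minimax expected regret from below (Section 4) and from above (Section 5), up to logarithmic factors and a small remainder. The model need not be symmetric, and the regret need not be a metric loss.
- When likelihood ratios between environments are bounded, we show that one further single-sample quantity governs the tails of the regret (Section 6).
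- We show that a comparison of pairwise divergences transfers regret guarantees from one behavioral policy to another. For finite problems with mean rewards in $[1/4,3/4]$, we express $\Gamma$ through corrected importance weights (Section 7).

Two auxiliary proofs are deferred to Appendix A.

## 2. Preliminaries

This section introduces the information measures (Section 2.1), the learning problem (Section 2.2) and its bandit instances (Section 2.3).

### 2.1. Information measures

We write $Mg=\int g\,\mathrm dM$, $\mathrm{KL}$ for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. The Donsker–Varadhan formulas state that, with $g$ bounded and measurable,
$$\log Me^g=\sup_{M'}\{M'g-\mathrm{KL}(M'\|M)\},\qquad \mathrm{KL}(M'\|M)=\sup_g\{M'g-\log Me^g\}.\tag{1}$$
The squared Hellinger distance $H^2(M,M')=\int(\sqrt{\mathrm dM}-\sqrt{\mathrm dM'})^2$ satisfies [8]
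$$H^2(M,M')\le \mathrm{KL}(M\|M')\le\big(2+\log\|\mathrm dM/\mathrm dM'\|_\infty\big)H^2(M,M').\tag{2}$$

### 2.2. Convex off-policy learning problems

In environment $\theta\in\Theta$, the learner observes $O^n=(O_1,\dots,O_n)$, drawn i.i.d. from a law $M_\theta$ on a standard Borel space. Policy $\pi\in\Pi$ has value $v(\pi,\theta)$. Everything except $\theta$ is known.

**Assumption 2.1** (in force throughout).

1. $\Theta$ is a convex subset of a real vector space, and $\theta\mapsto M_\theta$ is affine.
2. $\Pi$ is a compact metric space, possibly finite. The value $v(\pi,\theta)\in[0,1]$ is continuous in $\pi$ and affine in $\theta$.
3. There is a probability measure $M_0$ with $\mathrm{KL}(M_\theta\|M_0)\le C<\infty$ for all $\theta$.

The optimal value $v^*(\theta)=\max_\pi v(\pi,\theta)$ is convex. A learner $A$ maps the data to a mixture of policies in $\Pi$. Its regret and the minimax expected regret are
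$$\mathrm{Reg}(A,\theta)=v^*(\theta)-\int v(\pi,\theta)A(\mathrm d\pi|O^n),\qquad R(n)=\inf_A\sup_\theta\mathbb E_\theta\,\mathrm{Reg}(A,\theta).$$

A *prior* $\mu$ is a Borel probability measure on the convex hull of finitely many environments. Let $\vartheta\sim\mu$, $\theta_\mu=\mathbb E\vartheta$ and $M_\mu=M_{\theta_\mu}$. Define
$$\Delta(\mu)=\mathbb E\,v^*(\vartheta)-v^*(\theta_\mu),\qquad \iota(\mu)=\mathbb E\,\mathrm{KL}(M_\vartheta\|M_\mu).$$
The first quantity is the *value of perfect information*. The second equals $I(\vartheta;O_1)$, so $\iota(\mu)\le C$ and $I(\vartheta;O^n)\le n\iota(\mu)$.

Since values are affine, the best expected value achievable from an observation $Y$ is $\mathbb E\,v^*(\mathbb E[\vartheta|Y])$. Comparing the joint law of $(\vartheta,Y)$ with the product of its marginals by Pinsker's inequality gives
$$\mathbb E\,v^*(\mathbb E[\vartheta|Y])\le v^*(\theta_\mu)+\sqrt{I(\vartheta;Y)/2}.\tag{3}$$

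### 2.3. Contextual bandits

A logged sample consists of a context $x\sim\rho$, an action $a\sim\pi_b(\cdot|x)$ from a known behavioral policy, and a binary reward with mean $f(x,a)$. Two cases are of particular interest.

- *Known context distribution.* Take $\theta=f$ in any convex class $\mathcal F$, such as bounded, linear, smooth or monotone functions. Contexts and actions may be continuous, and $C\le\log2$.
- *Unknown context distribution.* Let the context set $\mathcal X$ be finite, and let $\rho$ and each $f(x,\cdot)$ range over convex sets. The parameter $\theta=(\rho,\rho f)$ then ranges over a convex set, and $C\le\log(2|\mathcal X|)$.

After rescaling, the value may include a bounded penalty averaged over contexts, such as the divergence penalty of [1, Appendix B.2]. The constant $C$ compares environments with each other. It places no restriction on the importance weights $\omega_\pi=\pi/\pi_b$.

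## 3. Subgaussian priors

Here we define the complexity measure and state the main result.

**Definition 3.1** (Subgaussian Prior and Modulus). A prior $\mu$ is *$n$-subgaussian* if, for every bounded measurable $g$,
$$\mathbb E_{\vartheta\sim\mu}\exp(n\,M_\vartheta g)\le(M_\mu e^g)^n.\tag{4}$$
The *subgaussian modulus* is $\Gamma(n)=\sup\{\Delta(\mu):\mu\text{ is $n$-subgaussian}\}$.

If $M_\vartheta$ were the empirical distribution of $n$ draws from $M_\mu$, then (4) would be an equality. A subgaussian prior thus imitates sampling noise while remaining inside the model. The following duality goes back to Ahlswede and Gács [9].

**Lemma 3.1.** *A prior $\mu$ is $n$-subgaussian if and only if*
$$n\,\mathrm{KL}(M_\nu\|M_\mu)\le\mathrm{KL}(\nu\|\mu)\quad\text{for all }\nu\ll\mu.\tag{5}$$
*In this case, for any random variable $Y$, the law $\mu'$ of $\mathbb E[\vartheta|Y]$ is also $n$-subgaussian, and $n\,\iota(\mu')\le I(\vartheta;Y)$.*

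**Proof.** By (1), both (4) and (5) say that $n(M_\nu g-\log M_\mu e^g)\le\mathrm{KL}(\nu\|\mu)$ for all $\nu$ and $g$. The prior $\mu'$ has the same mean as $\mu$ and satisfies (4) by Jensen's inequality. For the last claim, apply (5) to the posterior given $Y$ and average. □

**Theorem 3.1** (Characterization of the Minimax Regret). *Under Assumption 2.1, for all integers $n,L\ge1$ and $K\ge2$,*
$$\Gamma(Kn)\le(L+1)\,R(n)+\sqrt{\frac{nC}{2K^L}},\tag{6}$$
$$R(KLn)\le(L+1)\,\Gamma(n)+\sqrt{\frac{nC}{2K^L}}.\tag{7}$$

For $K=2$ and $L\ge\log_2(nC/\epsilon^2)$, the remainder is at most $\epsilon$. With $\epsilon$ polynomially small in $n$, one can take $L=\mathcal O(\log n)$ for a known context distribution and $L=\mathcal O(\log n+\log\log|\mathcal X|)$ for an unknown one. Neither the number of actions nor the size of $\Pi$ appears.

Both $R$ and $\Gamma$ are nonincreasing. Taking $L=1$ and $K\to\infty$ shows that $R(n)\to0$ if and only if $\Gamma(n)\to0$.

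## 4. Minimax lower bound

This section proves (6). A subgaussian prior need not itself be hard, since the data may reveal enough to act well. In that case, we pass to the law of the posterior mean, which is again a prior by convexity, and repeat.

**Proof of (6).** Let $\mu_0$ be $Kn$-subgaussian. Given $\mu_l$, draw $\vartheta_l\sim\mu_l$ and then $n$ samples from $M_{\vartheta_l}$. Let $\mu_{l+1}$ be the law of $\mathbb E[\vartheta_l|O^n]$. All these priors have the same mean, and all are $Kn$-subgaussian by Lemma 3.1. The same lemma gives
$$\iota(\mu_{l+1})\le\frac{I(\vartheta_l;O^n)}{Kn}\le\frac{\iota(\mu_l)}K,\qquad\text{hence}\qquad\iota(\mu_L)\le CK^{-L}.\tag{P.1}$$
The Bayes regret under $\mu_l$ is at most the minimax regret, that is,
$$\Delta(\mu_l)-\Delta(\mu_{l+1})=\mathbb E\,v^*(\vartheta_l)-\mathbb E\,v^*(\mathbb E[\vartheta_l|O^n])\le R(n).\tag{P.2}$$
By (3) and (P.1), $\Delta(\mu_{L+1})\le\sqrt{nC/(2K^L)}$. Summing (P.2) over $l=0,\dots,L$ and maximizing over $\mu_0$ proves the claim. □

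## 5. Matching upper bound

To prove (7), we allow the learner to buy hints about the environment at a fixed price per unit of information. Cheap hints make the problem easy, and expensive hints are useless. We show that hints can be compressed (Section 5.1), and deduce that $Kn$ samples compensate for multiplying the price by $K$, at a loss of $\Gamma(n)$ (Section 5.2).

### 5.1. Compressing a hint

Let $\vartheta$ take finitely many values, with law $p$. A *hint* is a finite-valued random variable $Z$ jointly distributed with $\vartheta$. For a price $\kappa>0$, set
$$V_\kappa(p)=\sup_Z\big\{\mathbb E\,v^*(\mathbb E[\vartheta|Z])-\kappa I(\vartheta;Z)\big\}.$$
This is the value function of rational inattention [10]. Maximizing $\sqrt{I/2}-\kappa I$ over $I$ in (3) gives
$$V_\kappa(p)\le v^*(\theta_p)+\frac1{8\kappa}.\tag{8}$$

The next lemma says that, at a loss of $\Gamma(n)$, one only pays for what a hint reveals about a new sample, multiplied by $n$.

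**Lemma 5.1** (Compression). *Let $Z$ be a hint and let $\mu_Z$ be the law of $\mathbb E[\vartheta|Z]$. For every $\kappa>0$,*
$$\mathbb E\,v^*(\mathbb E[\vartheta|Z])\le V_\kappa(p)+\Gamma(n)+\kappa n\,\iota(\mu_Z).\tag{9}$$

**Proof.** Let $a$ be the law of $Z$ and $\theta_z=\mathbb E[\vartheta|Z=z]$. For a law $c$ on the support of $Z$, write $M_c=\sum_zc_zM_{\theta_z}$ and
$$\phi(c)=-\sum_zc_z\log c_z-n\sum_zc_z\,\mathrm{KL}(M_{\theta_z}\|M_c).$$
This function is continuous, being an entropy minus a multiple of a mutual information with finite input alphabet. For any finite convex decomposition $c=\sum_jq_jc^j$, the chain rule gives
$$\sum_jq_j\phi(c^j)-\phi(c)=\sum_jq_j\big[n\,\mathrm{KL}(M_{c^j}\|M_c)-\mathrm{KL}(c^j\|c)\big].\tag{P.3}$$

Choose a decomposition $a=\sum_jq_ja^j$, with all $q_j>0$, that maximizes $\sum_jq_j\phi(a^j)$. A finite maximizer exists by compactness and Carathéodory's theorem. Generate a new hint $Z'$ from $Z$ alone, so that $\mathbb P(Z'=j)=q_j$ and $Z$ has law $a^j$ given $Z'=j$.

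*The new hint is cheap.* The chosen decomposition is at least as good as the trivial one, so (P.3) is nonnegative for it. By data processing and convexity of KL,
$$I(\vartheta;Z')\le\sum_jq_j\mathrm{KL}(a^j\|a)\le n\sum_jq_j\mathrm{KL}(M_{a^j}\|M_a)\le n\,\iota(\mu_Z).\tag{P.4}$$

*Each component is subgaussian.* Fix $j$ and $c\ll a^j$. For small $\eta>0$, the vector $c_\eta=(a^j-\eta c)/(1-\eta)$ is a probability law, and $\mathrm{KL}(c_\eta\|a^j)=\mathcal O(\eta^2)$. Splitting $a^j$ as $\eta c+(1-\eta)c_\eta$ cannot improve the decomposition. Dropping a nonnegative term from (P.3), we obtain
$$\eta\big[n\,\mathrm{KL}(M_c\|M_{a^j})-\mathrm{KL}(c\|a^j)\big]\le(1-\eta)\,\mathrm{KL}(c_\eta\|a^j)=\mathcal O(\eta^2).$$
Divide by $\eta$ and let $\eta\to0$. By Lemma 3.1, the law of $\theta_Z$ given $Z'=j$ is $n$-subgaussian.

This law has mean $\mathbb E[\vartheta|Z'=j]$. Therefore $\mathbb E\,v^*(\theta_Z)\le\mathbb E\,v^*(\mathbb E[\vartheta|Z'])+\Gamma(n)$. Together with (P.4) and the definition of $V_\kappa$, this gives (9). □

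### 5.2. Replacing hints with samples

Let $\vartheta$ be finite-valued, and let $O^N$ be i.i.d. from $M_\vartheta$ given $\vartheta$. Denote by $p_t$ the posterior given $O^t$, and set
$$\hat\theta_t=\mathbb E[\vartheta|O^t],\qquad u(\kappa,t)=\mathbb E\,V_\kappa(p_t).$$
By continuity, the supremum defining $V_\kappa$ can be restricted to the countably many hint kernels with rational entries. Thus $V_\kappa$ is measurable, and nearly optimal kernels can be selected measurably.

**Lemma 5.2** (Raising the Price). *For all $\kappa,\eta>0$ and $s\le N-Kn$, there is $t\in[s,s+Kn)$ such that*
$$u(\kappa,s)\le u(K\kappa,t)+\Gamma(n)+\eta.$$

**Proof.** Given $(\vartheta,O^s)$, draw $Z$ from a kernel that is $\eta$-optimal for $V_\kappa(p_s)$, independently of the later samples. For $t\ge s$, put
$$\hat\theta^Z_t=\mathbb E[\vartheta|Z,O^t],\qquad e_t=\mathbb E\,\mathrm{KL}\big(M_{\hat\theta_t^Z}\|M_{\hat\theta_t}\big),\qquad J=I(\vartheta;Z|O^s).$$
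The choice of $Z$ and Jensen's inequality give, for every $t\ge s$,
$$u(\kappa,s)\le\mathbb E\,v^*(\hat\theta_s^Z)-\kappa J+\eta\le\mathbb E\,v^*(\hat\theta_t^Z)-\kappa J+\eta.\tag{P.5}$$
Lemma 5.1, applied conditionally on $O^t$ at price $K\kappa$, gives
$$\mathbb E\,v^*(\hat\theta_t^Z)\le u(K\kappa,t)+\Gamma(n)+K\kappa n\,e_t.\tag{P.6}$$

Since $\theta\mapsto M_\theta$ is affine, $O_{t+1}$ has law $M_{\hat\theta^Z_t}$ given $(Z,O^t)$ and law $M_{\hat\theta_t}$ given $O^t$. Hence $e_t=I(Z;O_{t+1}|O^t)$. By the chain rule and data processing,
$$\sum_{t=s}^{s+Kn-1}e_t=I(Z;O^{s+Kn}|O^s)\le J.\tag{P.7}$$
Some $t$ in this range has $Kn\,e_t\le J$. For this $t$, combine (P.5) and (P.6). □

**Proof of (7).** Let $N=KLn$. By the minimax theorem (Lemma A.1), it suffices to bound the Bayes regret for finite-valued $\vartheta$. We have
$$\begin{aligned}
\mathbb E\,v^*(\vartheta)&\le u(\kappa,0)+\Gamma(n)+\kappa nC\\
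&\le u(K^L\kappa,t)+(L+1)\Gamma(n)+\kappa nC+L\eta\\
&\le\mathbb E\,v^*(\hat\theta_N)+(L+1)\Gamma(n)+\kappa nC+\frac1{8K^L\kappa}+L\eta.
\end{aligned}$$
The first line is Lemma 5.1 with $Z=\vartheta$. The second holds for some $t\le N$, by $L$ applications of Lemma 5.2. The third follows from (8) and Jensen's inequality. Let $\eta\to0$ and minimize over $\kappa$. □

## 6. High-probability regret

As [1] stresses, expected errors can hide heavy tails. This section therefore studies, for $\gamma>0$,
$$T_\gamma(n)=\inf_A\sup_\theta\ \gamma\log\mathbb E_\theta\exp\big(\mathrm{Reg}(A,\theta)/\gamma\big).$$
A learner achieving level $a$ in this criterion satisfies, for every $\delta\in(0,1)$,
$$\mathrm{Reg}(A,\theta)\le a+\gamma\log(1/\delta)\quad\text{with probability at least }1-\delta.\tag{10}$$
Conversely, (10) for all $\theta$ and $\delta$ implies $T_{2\gamma}(n)\le a+2\gamma\log2$. Recall that the regret is that of the mixture returned by $A$. Define
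$$\Lambda(s)=\sup_\mu\{\Delta(\mu)-s\,\iota(\mu)\},$$
where the supremum runs over all priors.

**Theorem 6.1** (Characterization of the Tails). *In addition to Assumption 2.1, suppose that $\mathrm dM_\theta/\mathrm dM_{\theta'}\le e^b$ for all $\theta,\theta'$. Let $\beta=\lceil b+2\rceil$. For all $\gamma>0$ and integers $n,L\ge1$,*
$$T_\gamma(n)\ge\max\{R(n),\Lambda(\beta\gamma n)\},\tag{11}$$
$$T_\gamma\big(6\beta(L+1)n\big)\le(L+1)\Gamma(n)+\Lambda(\gamma n/2)+\gamma nb\,2^{-L-2}.\tag{12}$$

**Proof.** *Lower bound.* Jensen's inequality gives $T_\gamma(n)\ge R(n)$. Let $A$ achieve level $a$, and let $\mu$ be a prior. By (1) and (2),
$$\mathbb E_{O^n\sim M_\mu^{\otimes n}}\mathrm{Reg}(A,\theta)\le a+\gamma n\,\mathrm{KL}(M_\mu\|M_\theta)\le a+\beta\gamma n\,\mathrm{KL}(M_\theta\|M_\mu).$$
Average over $\theta\sim\mu$. The data on the left are independent of $\theta$, so the left side becomes at least $\Delta(\mu)$. This proves (11).

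*Upper bound.* Put $S=6\beta n$ and $N=(L+1)S$. Consider any joint law of a finite-valued $\vartheta$ and $O^N$ for which
$$D=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O^N|\vartheta)\,\|\,M_\vartheta^{\otimes N}\big)<\infty.$$
By Lemma A.1, it suffices to bound its Bayes regret minus $\gamma D$. We repeat the proof of Lemma 5.2 under this law, with $K=2$ and $s\le N-S$. Inequalities (P.5) and (P.6) did not use the law of the data, so only (P.7) must be replaced.

Let $P_t^\vartheta$, $P_t^Z$ and $P_t$ be the laws of $O_{t+1}$ given $(\vartheta,O^t)$, $(Z,O^t)$ and $O^t$, respectively. Put $d_t=\mathbb E\,\mathrm{KL}(P_t^\vartheta\|M_\vartheta)$, so that $\sum_td_t=D$. Conditioning additionally on $Z$ does not change $P_t^\vartheta$. Joint convexity of KL therefore gives
$$\mathbb E\,\mathrm{KL}(P_t^Z\|M_{\hat\theta_t^Z})\le d_t,\qquad\mathbb E\,\mathrm{KL}(P_t\|M_{\hat\theta_t})\le d_t.$$
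By (2) and the triangle inequality for $H$, we get $e_t\le3\beta\,(2d_t+I(Z;O_{t+1}|O^t))$. Summing over $t\in[s,s+S)$ shows that some such $t$ has $2n\,e_t\le J+2D$. For this $t$, (P.5) and (P.6) yield
$$u(\kappa,s)\le u(2\kappa,t)+\Gamma(n)+2\kappa D+\eta.\tag{P.8}$$
Using the definition of $\Lambda$ conditionally on $O^t$, in place of (P.6), yields
$$u(\kappa,s)\le\mathbb E\,v^*(\hat\theta_t)+\Lambda(2\kappa n)+2\kappa D+\eta.\tag{P.9}$$

Set $\kappa_l=2^{l-L-2}\gamma$. Lemma 5.1 gives $\mathbb E\,v^*(\vartheta)\le u(\kappa_0,0)+\Gamma(n)+\kappa_0nb$. Apply (P.8) at prices $\kappa_0,\dots,\kappa_{L-1}$ and then (P.9) at price $\kappa_L$. Since $2\sum_l\kappa_l\le\gamma$ and $\mathbb E\,v^*(\hat\theta_t)\le\mathbb E\,v^*(\hat\theta_N)$, letting $\eta\to0$ proves (12). □

Together with (6), the theorem shows that both $\Gamma$ and $\Lambda$ are necessary and that their sum is sufficient, up to the stated factors. Its hypothesis holds for a known context distribution and mean rewards in $[e^{-b},1-e^{-b}]$, whatever the importance weights.

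## 7. Consequences for off-policy learning

We apply the characterization to compare behavioral policies (Section 7.1), to relate regret to weight corrections (Section 7.2) and to derive rates (Section 7.3).

### 7.1. Changing the behavioral policy without importance weights

**Theorem 7.1** (Comparison of Data Sources). *Let $(M_\theta)$ and $(M'_\theta)$ satisfy Assumption 2.1 with the same $\Theta,\Pi,v$ and $C$, and let $R,R'$ be their minimax regrets. Suppose that, for an integer $c\ge1$,*
$$\mathrm{KL}(M'_\theta\|M'_{\theta'})\le c\,\mathrm{KL}(M_\theta\|M_{\theta'})\quad\text{for all }\theta,\theta'.$$
*Then, for all integers $n,L\ge1$,*
$$R(4cLn)\le(L+1)^2R'(n)+(L+2)\sqrt{cnC/2^L}.$$

**Proof.** By (5), a prior that is $2cn$-subgaussian for $M$ is $2n$-subgaussian for $M'$. Hence $\Gamma(2cn)\le\Gamma'(2n)$. With $K=2$, apply (7) to $M$ at sample size $2cn$, and (6) to $M'$. □

The hypothesis is a scaled form of the "less noisy" order [11]. It does not require that one source can be simulated from the other.

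For example, let $Q,Q'$ be two known behavioral distributions of the context–action pair. Let rewards be binary, with means in a convex class $\mathcal F$ of $[1/4,3/4]$-valued functions. Then
$$2\|f-f'\|^2_{L_2(Q)}\le\mathrm{KL}(M_f\|M_{f'})\le\tfrac{16}3\|f-f'\|^2_{L_2(Q)}.\tag{13}$$
If $\|f-f'\|^2_{L_2(Q')}\le\chi\|f-f'\|^2_{L_2(Q)}$ on $\mathcal F$, the theorem applies with $c=\lceil3\chi\rceil$. This one coverage coefficient transfers the worst-case guarantee of *any* learner, for *any* policy class, from $Q'$ to $Q$.

To see that overlap plays no role, take $f(y)=\frac12+\frac14\theta^\top y$ on $\{-1,1\}^d$, with $\theta$ in a convex subset of the unit $\ell_1$ ball. Let $Q'$ be uniform on the cube and $Q$ uniform on the $d$ rows of a Hadamard matrix. Both have second-moment matrix equal to the identity, so $\chi=1$. Yet the importance weight $\mathrm dQ'/\mathrm dQ$ does not exist.

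### 7.2. A formula in terms of corrected weights

Let $Q$ have full support on a finite set $\mathcal Y$, and write $\langle w,f\rangle=\mathbb E_Q[wf]$. Assign to each policy an arbitrary corrected weight $w_\pi:\mathcal Y\to\mathbb R$. The estimator $\frac1n\sum_iw_\pi(y_i)r_i$ then has worst-case downward bias
$$b_\pi=\max_{f\in\mathcal F}\{v(\pi,f)-\langle w_\pi,f\rangle\}.$$
With $g$ a standard Gaussian vector in $\mathbb R^{\mathcal Y}$ and $G(w)=\sum_y\sqrt{Q(y)}\,w(y)g_y$, define
$$\mathcal G(\sigma)=\sup_{f_0\in\mathcal F}\ \inf_{(w_\pi)}\Big\{\mathbb E\max_\pi\big[\langle w_\pi,f_0\rangle+b_\pi+\sigma G(w_\pi)\big]-v^*(f_0)\Big\}.$$
This is the amount by which the bias-adjusted estimates overshoot the optimal value, when their noise is Gaussian.

**Theorem 7.2** (Weighting Formula). *Let $\mathcal Y$ and $\Pi$ be finite, and let $Q$ be known and of full support. Let rewards be binary, with means in a compact convex set $\mathcal F\subseteq[1/4,3/4]^{\mathcal Y}$. For a universal constant $c_0$,*
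$$\mathcal G\Big(\frac1{4\sqrt n}\Big)\le\Gamma(n)\le\mathcal G\Big(\frac{c_0}{2\sqrt n}\Big).$$

The proof is in Appendix A.2. The infimum lies inside the supremum, so the weights may be tuned to the *true* reward function. By Theorem 3.1, a learner without this knowledge attains the resulting bound up to logarithms, and no learner does substantially better. The fluctuation term depends only on the $L_2(Q)$ geometry of the corrected weights, however heavy their tails.

### 7.3. Two explicit bounds

The first bound recovers the rate of [1] through a rescaled form of its harmonic correction.

**Proposition 7.1.** *Let $\Pi$ be finite and $v(\pi,\theta)=M_\theta(\omega_\pi r)$, with $\omega_\pi\ge0$ and $r\in[0,1]$. Suppose that $M_\theta\omega_\pi^\alpha\le\bar I$ for all $\pi,\theta$ and some $\alpha\in(1,2]$. Then*
$$\Gamma(n)\le3\bar I^{1/\alpha}\Big(\frac{\log|\Pi|}n\Big)^{1-1/\alpha},\qquad\Lambda(s)\le2\bar I s^{1-\alpha}.$$

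**Proof.** For $\lambda>0$, let $h=\lambda\omega_\pi r/(1+\lambda\omega_\pi)\in[0,1]$. Then $0\le\omega_\pi r-h/\lambda\le\lambda^{\alpha-1}\omega_\pi^\alpha$ and $e^h\le1+h+(\lambda\omega_\pi)^\alpha$. By (1),
$$v(\pi,\theta)-v(\pi,\theta')\le2\bar I\lambda^{\alpha-1}+\mathrm{KL}(M_\theta\|M_{\theta'})/\lambda.$$
Let $U$ be an optimal policy for $\vartheta\sim\mu$, and let $\mu'$ be the law of $\mathbb E[\vartheta|U]$. Apply the display to $(U,\mathbb E[\vartheta|U],\theta_\mu)$ and average, obtaining $\Delta(\mu)\le2\bar I\lambda^{\alpha-1}+\iota(\mu')/\lambda$.

If $\mu$ is $n$-subgaussian, Lemma 3.1 gives $\iota(\mu')\le\log|\Pi|/n$, and optimizing $\lambda$ proves the first claim. For the second, use $\iota(\mu')\le\iota(\mu)$ and $\lambda=1/s$. □

Balancing $\Lambda(\gamma n/2)$ against $\gamma\log(1/\delta)$ gives the order $\bar I^{1/\alpha}(\log(1/\delta)/n)^{1-1/\alpha}$.

The second bound concerns concave objectives, such as the importance-weighted reward of a mixture policy minus a convex penalty. It requires a variance bound only at optimal policies.

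**Proposition 7.2.** *Let $\Pi\subset\mathbb R^d$ be convex and $v(\pi,\theta)=M_\theta\ell(\pi,\cdot)$, with $\ell$ concave in $\pi$. Suppose that each $\theta$ has an optimal policy $\pi_\theta$ and a measurable supergradient $s_\theta(o)$ of $\ell(\cdot,o)$ at $\pi_\theta$ such that*
$$(M_\theta s_\theta)^\top(\pi-\pi_\theta)\le0\ \text{ for all }\pi,\qquad M_\theta\|s_\theta-M_\theta s_\theta\|_2^2\le\sigma^2.$$
*Then $\Gamma(n)\le\sigma\operatorname{diam}(\Pi)/\sqrt n$.*

**Proof.** Let $\mu$ be $n$-subgaussian and $\theta=\theta_\mu$. Concavity gives
$$v^*(\vartheta)\le v(\pi_\theta,\vartheta)+\operatorname{diam}(\Pi)\,\|M_\vartheta s_\theta-M_\mu s_\theta\|_2,$$
and the first term has mean $v^*(\theta_\mu)$. Expanding (4) to second order gives $\mathrm{Var}(M_\vartheta g)\le\mathrm{Var}_{M_\mu}(g)/n$ for bounded $g$. Truncation and Fatou's lemma extend this to $g\in L_2(M_\mu)$. Sum over the coordinates of $s_\theta$ and apply Jensen's inequality. □

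## 8. Related works

### 8.1. Off-policy learning and minimax characterizations

Regret bounds for weighted and pessimistic learners are usually stated through cardinality, combinatorial dimension or PAC-Bayesian complexity [2–7]. Bartl and Mendelson [12] attain Gaussian-complexity error in uniform mean estimation, given approximate knowledge of the $L_2$ metric. These results do not aim to identify the optimal regret of each individual problem.

Characterizations for each model are known for other losses. Over convex models, a two-point modulus determines the difficulty of estimating one linear functional [13,14]. This is the closest classical analogue of Theorem 3.1. Metric entropy plays the same role for Hellinger and Euclidean losses [15,16]. For families of functionals, polyhedral estimates are near-optimal under geometric conditions [17], and Hu, Peale and Reingold [18] characterize the sample complexity up to polynomial factors in the accuracy.

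For general decision problems, the closest work concerns the information ratio [19] and the decision-estimation coefficient [20]. Our $\Lambda$ is a non-interactive version of these quantities. That theory also covers interactive learning, which ours does not. For convex models, its bounds differ by a factor involving $\log|\Pi|$ [21], or polynomially when fractional covering numbers are used [22]. In the off-policy setting, $\Gamma$ replaces these gaps by logarithms of $nC/\epsilon$.

### 8.2. Techniques

Condition (5) is a strong data processing inequality [9]. The optimization in Lemma 5.1 is an information bottleneck [23], and its link to (5) through a concave envelope is due to Anantharam, Gohari, Kamath and Nair [24]. Decompositions into concentrated measures appear in Austin [25]. The choice of a good time in (P.7) follows the correlation-rounding argument of [26]. The iteration in Section 4 resembles the Bayesian proof of the spread lemma [27]. To our knowledge, the price-raising argument and the resulting characterization of regret are new.

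## 9. Discussion and conclusions

Under Assumption 2.1, the minimax regret of off-policy learning is, up to logarithmic factors and a small remainder, the value of perfect information under the worst subgaussian prior. In particular, at this precision, the data source matters only through the pairwise divergences between environments.

Several limitations remain. The learner comes from a minimax theorem and need not be efficient. We have not determined the best logarithmic factors. Regret is measured against the same class from which the learner forms its mixture. Finally, convexity is used in both directions. For a nonconvex model, such as a family of Markov decision processes, we obtain only an upper bound through its convex hull.

## Appendix A. Proofs and derivations

We use Fan's minimax theorem [28] in the following form. Let $\mathcal A$ be compact and convex, and let $\mathcal P$ be convex. If a real function on $\mathcal A\times\mathcal P$ is affine and continuous in its first argument and concave in its second, then $\min_{\mathcal A}$ and $\sup_{\mathcal P}$ can be exchanged.

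### A.1. Reduction to Bayes regret

For a joint law $P$ of a finite-valued $\vartheta$ and $O^N$, define $D(P)$ as in Section 6, and let $B(P)=\mathbb E\,v^*(\vartheta)-\mathbb E\,v^*(\mathbb E[\vartheta|O^N])$.

**Lemma A.1.** *We have $R(N)=\sup_{D(P)=0}B(P)$ and $T_\gamma(N)=\sup_{D(P)<\infty}\{B(P)-\gamma D(P)\}$.*

**Proof.** For a fixed learner, the worst-case expected regret is $\sup_{D(P)=0}\mathbb E_P\mathrm{Reg}$. By (1), the worst-case exponential criterion is $\sup_{D(P)<\infty}\{\mathbb E_P\mathrm{Reg}-\gamma D(P)\}$. Both objectives are concave in $P$, because $D$ is convex.

All data laws involved are dominated by $M_0^{\otimes N}$. Identify learners that agree almost everywhere under this measure. Since $\Pi$ is a compact metric space, they form a compact convex set in the weak topology generated by the maps
$$A\mapsto\iint\varphi(\pi)\,q(o)\,A(\mathrm d\pi|o)\,M_0^{\otimes N}(\mathrm do),$$
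with $\varphi$ continuous and $q$ integrable [29]. Both objectives are affine and continuous in $A$. Apply Fan's theorem and use $\inf_A\mathbb E_P\mathrm{Reg}=B(P)$. □

### A.2. Proof of Theorem 7.2

*Upper bound.* We use van Handel's form of the subgaussian comparison theorem [30]. There is a universal $c_0$ with the following property. If a random vector $\xi$ satisfies $\mathbb Ee^{a^\top\xi}\le e^{\|a\|_2^2/2}$ for all $a$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(c_0g)$ for every convex $\varphi$.

Let $\mu$ be $n$-subgaussian with mean $f_0$. By (1), (5) and (13),
$$\log\mathbb Ee^{\langle w,\vartheta-f_0\rangle}\le\sup_{t\ge0}\{t\|w\|_{L_2(Q)}-2nt^2\}=\frac{\|w\|_{L_2(Q)}^2}{8n}.$$
Hence the comparison theorem applies to the vector $\xi_y=2\sqrt{nQ(y)}\,(\vartheta-f_0)(y)$. For any weights,
$$v^*(\vartheta)\le\max_\pi\big[\langle w_\pi,f_0\rangle+b_\pi+\langle w_\pi,\vartheta-f_0\rangle\big],$$
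and the right side is convex in $\xi$. Take expectations, compare, and minimize over the weights.

*Lower bound.* Fix $f_0$ and $\sigma=1/(4\sqrt n)$. The expectation in the definition of $\mathcal G$ equals the maximum of
$$\sum_\pi\Big(a_\pi\big[v(\pi,f_\pi)-\langle w_\pi,f_\pi-f_0\rangle\big]+\sigma\,\mathbb E[p_\pi(g)G(w_\pi)]\Big)$$
over $f_\pi\in\mathcal F$ and measurable probability vectors $(p_\pi(g))_\pi$, where $a_\pi=\mathbb E\,p_\pi(g)$. This expression is affine in the weights. It is also affine in the variables $(a_\pi,\ a_\pi f_\pi,\ \mathbb E[p_\pi(g)g])_\pi$, which range over a compact convex set.

By Fan's theorem, we may minimize over the weights first. At a maximizer, the coefficient of each weight must then vanish. Draw $U$ with $\mathbb P(U=\pi|g)=p_\pi(g)$, and let $\mu$ be the law of $\vartheta=f_U$. The vanishing of the coefficients means that
$$\sqrt{Q(y)}\,(\vartheta-f_0)(y)=\sigma\,\mathbb E[g_y|U]\quad\text{for all }y.$$
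In particular, $\theta_\mu=f_0$. The minimax value equals $\mathbb E\,v(U,\vartheta)\le v^*(f_0)+\Delta(\mu)$.

It remains to check that $\mu$ is $n$-subgaussian. For $\nu\ll\mu$, put $h=\frac{\mathrm d\nu}{\mathrm d\mu}(\vartheta)$. By (1), $\mathbb E[h\,a^\top g]\le\mathrm{KL}(\nu\|\mu)+\|a\|_2^2/2$ for all $a$, so $\|\mathbb E[hg]\|_2^2\le2\,\mathrm{KL}(\nu\|\mu)$. By (13),
$$\mathrm{KL}(M_\nu\|M_\mu)\le\tfrac{16}3\sigma^2\|\mathbb E[hg]\|_2^2\le\frac2{3n}\mathrm{KL}(\nu\|\mu).$$
Lemma 3.1 completes the proof. □
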